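# Sharp Privacy Amplification Through Synthetic Data: Linear Regression at Every Release Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing samples from a differentially private model can leak less than releasing the model. Pierquin et al. (2025) proved this for a linear model with $d$ inputs and $n$ outputs. For $l$ synthetic points, they approximate the trade-off function with an error of order $n\sqrt{l/d}$. We determine the privacy loss with no restriction on $l$. For every pair of adjacent datasets, the trade-off function is within $O(\sqrt{n/d})$ of an explicit Gaussian one, and we obtain the Rényi divergence with the same relative error. We then find the worst-case amplification factor up to a relative error $O(d^{-1/2})$, uniformly in both $n$ and $l$. For $n\ge2$ it is given by a Marchenko–Pastur formula. Finally, we show that the gains from a small release and from a bounded model multiply, with matching upper and lower bounds.

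## 1 Introduction

A generative model trained with differential privacy (DP) passes its guarantee on to its samples. When only the samples are published, this guarantee can be pessimistic. A curator would like to know by how much, and how the answer depends on the size of the release.

Pierquin et al. (2025) studied this question for linear regression. A model $v\in\mathbb R^{n\times d}$ is perturbed with Gaussian noise, taken here to have unit variance, and is then applied to $l$ Gaussian inputs. Their main result (Theorem 4.6) compares the trade-off function of the release with that of two Gaussian matrices, up to an error $Cn\sqrt{l/(d-n)}$. It is informative only when $n^2l\ll d$, and its consequences for Rényi DP were estimated numerically.

The same authors later obtained bounds that do not depend on $l$ (Pierquin et al., 2026). For models of Frobenius norm at most $R$, they bound the amplification factor by $2R^2/(2R^2+d-1)$ in the limit of vanishing sensitivity. At fixed sensitivity, they bound the Rényi divergence by $O(R/\sqrt d)$. These bounds give no extra gain for a small release. They also degenerate when $R^2\gg d$, which holds whenever the model is much larger than the noise added to it.

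Our results are three-fold. They are stated in Section 4, after a baseline for public inputs in Section 3. In this summary, the sensitivity and the Rényi order are fixed.

1. **Every pair of models (Theorem 4.1).** We approximate the trade-off function within $O(\sqrt{n/d})$, and the Rényi divergence within a factor $1+O(\sqrt{n/d})$. The condition $n^2l\ll d$ becomes $n\ll d$, and the models need not be bounded.

2. **The worst pair (Theorem 4.2).** For all $n\ge2$ and all $l$, the worst-case amplification factor is asymptotically
$$\frac{2l}{d+l+\sqrt{(d+l)^2-4l\min(n,d)}}.$$
For $n=1$ it is $1-\sqrt{d/(d+l)}$. This holds for shifts of rank $o(d)$, and the shifts of ridge regression have rank at most two.

3. **Bounded models (Theorem 4.3).** For models of operator norm at most $R$, the factor is of exact order $\min(1,l/d)\min(1,R^2/d)$, for every $n$.

Complete proofs are in the appendix.

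**Related work.** Pierquin et al. (2025) approximate the whole release by a Gaussian matrix, building on Li and Woodruff (2021). Such an approximation fails for large $l$, so we approximate only the score, which is a scalar. The reduction to Gram matrices, the view of the score as a conditional expectation, and integration along a path of models all appear in Pierquin et al. (2026).

Min and Shen (2026) obtain a Gaussian power curve for generators trained by noisy SGD, in which a training covariance and a sampling covariance add. Formula (2) below has the same structure. Their limit has a fixed parameter dimension and a growing training set, whereas our estimates are uniform in the dimensions and the model.

Amplification by a public random projection was proved by Greenewald et al. (2024), and the upper bound of Section 3 is a variant of theirs. Our two path lemmas adapt classical ideas: the moving exponent of Gross (1975), and differential inequalities for the Gaussian isoperimetric profile (Bakry and Ledoux, 1996).

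## 2 Background & Preliminaries

### 2.1 Differential Privacy

**Rényi DP** (Mironov, 2017) bounds $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$, where $\alpha>1$ and $P,Q$ are the output laws on adjacent datasets.

**Trade-off functions** (Dong et al., 2022) are defined by $T(P,Q)(a)=\inf\{1-\mathbb E_Q\phi:\mathbb E_P\phi\le a\}$, over tests $0\le\phi\le1$. The trade-off function of $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$ is $G_\theta(a)=1-\Phi(\Phi^{-1}(a)+\theta)$. We extend these functions by $1$ for $a<0$ and by $0$ for $a>1$. We write $f\approx_\gamma g$ if
$$g(a+\gamma)-\gamma\le f(a)\le g(a-\gamma)+\gamma\quad\text{for all }a.$$
This is the approximation used by Pierquin et al. (2025). Errors add when approximations are chained. Changing $P$ and $Q$ by at most $\gamma$ in total variation changes $T(P,Q)$ by at most $\gamma$ in this sense (their Lemma 4.2).

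### 2.2 Linear Regression Setting

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm.

Adjacent datasets give models $v,w\in\mathbb R^{n\times d}$ whose shift $\mu=w-v$ satisfies $\|\mu\|\le\Delta$, where $\Delta>0$. The release is
$$Y=(v+N)Z\sim P_v,$$
where $N\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{d\times l}$ are independent standard Gaussian matrices. For noise of level $\sigma_\theta$, divide $v,w,\Delta$ by $\sigma_\theta$. The scale of $Z$ is irrelevant.

Releasing $v+N$ has worst-case trade-off function $G_\Delta$ and Rényi divergence $\alpha\Delta^2/2$. The *amplification factor* is the divergence of the synthetic release divided by $\alpha\Delta^2/2$.

In ridge regression, $v$ minimizes $\sum_i\|vx_i-y_i\|^2+\lambda_0\|v\|^2$. If $(x,y)$ is replaced by $(x',y')$ and $X'$ is the new data matrix, the normal equations give
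$$\mu\,(X'X'^\top+\lambda_0I)=(y'-vx')x'^\top-(y-vx)x^\top. \tag{1}$$
Hence $\operatorname{rank}\mu\le2$.

Throughout, $k=\min(l,d)$ and $n_*=\min(n,d)$. The constants $c,C$ are universal, and $C'$ depends only on $\alpha$ and $\Delta$. They may change from line to line.

## 3 Releasing Synthetic Data from Public Inputs

Pierquin et al. (2025) showed that an adversary who *chooses* the inputs defeats amplification. An adversary who only *sees* random inputs does not, provided $l<d$.

**Proposition 3.1.** *Let $B\sim\mathrm{Beta}(k/2,(d-k)/2)$, with $B=1$ if $k=d$. Then*
$$D_\alpha(P_w\|P_v)\le\frac1{\alpha-1}\log\mathbb Ee^{\alpha(\alpha-1)\Delta^2B/2}\le\frac{\alpha\Delta^2}2\cdot\frac k{d-\alpha(\alpha-1)\Delta^2},$$
*where the second inequality requires a positive denominator. The bounds also hold when $Z$ is released. If $n>d$, the middle term equals the supremum of the left side over $\|v-w\|\le\Delta$.*

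The proof is in Appendix A. The next section determines how much more is gained by hiding the inputs.

## 4 Privacy Amplification for Releasing Synthetic Data from Hidden Inputs

### 4.1 A Given Pair of Models

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $vv^\top$. Write $\dot\Omega=ww^\top-vv^\top$ in a corresponding orthonormal eigenbasis, and set
$$\theta^2=\frac12\sum_{i,j=1}^n\frac{\dot\Omega_{ij}^2}{d+\omega_i+\omega_j+(d+\omega_i)(d+\omega_j)/l}. \tag{2}$$
In the denominator, $d+\omega_i+\omega_j$ comes from the model noise, and the last term comes from sampling.

**Theorem 4.1.** *For all $n,l,d$ and all $v,w$ with $\|v-w\|\le\Delta$:*

*(i) $T(P_v,P_w)\approx_\gamma G_\theta$, with $\gamma=C(\sqrt n+\Delta)/\sqrt d$.*

*(ii) If $d\ge C'n$, then $\big|D_\alpha(P_w\|P_v)-\alpha\theta^2/2\big|\le C'\theta^2\sqrt{n/d}$.*

*Sketch of proof (details in Appendix B.2).* We move $vv^\top$ linearly to $ww^\top$. An infinitesimal move can be represented exactly by reweighting the model noise, and also exactly by reweighting the sampling noise. We split it optimally between the two. The resulting score is nearly Gaussian, which limits the power of every test. It is also close to a quadratic function of $Y$, which gives a matching attack. ∎

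**Discussion.** For $l\ll d$, formula (2) reduces to the Fisher information of the Gaussian matrices of Pierquin et al. (2025). Their error does not involve $\Delta$. Ours is of no larger order whenever $\Delta\le n\sqrt l$, and it does not grow with $l$. The error in (ii) is relative, so the estimate is sharp even for pairs with very small privacy loss.

### 4.2 The Worst Pair of Models

Let $\mathcal P_q$ be the set of pairs with $\|w-v\|\le\Delta$ and $\operatorname{rank}(w-v)\le q$. By (1), $q=2$ covers ridge regression, and $q=n$ imposes no rank constraint. Define
$$\kappa=\begin{cases}1-\sqrt{d/(d+l)}&\text{if }n=1,\\[4pt] \dfrac{2l}{d+l+\sqrt{(d+l)^2-4ln_*}}&\text{if }n\ge2.\end{cases}$$

**Theorem 4.2.** *For all $n,l,d,q\ge1$:*

*(i) $\inf_{\mathcal P_q}T(P_v,P_w)\approx_\gamma G_{\Delta\sqrt\kappa}$, with $\gamma=C(1+\Delta)\sqrt{q/d}$. The infimum is pointwise.*

*(ii) If $d\ge C'q$, then $\big|\sup_{\mathcal P_q}D_\alpha(P_w\|P_v)-\kappa\,\alpha\Delta^2/2\big|\le C'\kappa\sqrt{q/d}$.*

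*Sketch of proof (details in Appendix B.3).* Let $n\ge2$. We reveal the unshifted rows of the noisy model, and the inputs along about $n$ directions. What remains is a Gaussian shift, whose squared size is at most $\Delta^2$ times an average of ridge leverage scores. These concentrate around a root of the quadratic equation of Marchenko and Pastur (1967). Conversely, a model with very large singular values reveals almost the same information by itself. ∎

**Interpretation with Rényi divergences.** For $l\ll d$, the factor is asymptotically $l/(2d)$ if $n=1$, and $l/d$ for every $n\ge2$. The Gaussian computation of Pierquin et al. (2025) suggested the bound $nl/(2(d-n))$. Theorem 4.2 confirms this value for $n=1$ and shows that the true factor has no further growth in $n$ beyond $n=2$.

For $l=d$, the factor is $1-1/\sqrt2$ if $n=1$, and $1/(1+\sqrt{1-n/d})$ if $2\le n\le d$.

**Discussion.** The condition $n=o(d)$ is necessary for formula (2). Indeed, in singular bases of $v$,
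$$(\mu v^\top+v\mu^\top)_{ij}^2\le(\omega_i+\omega_j)(\mu_{ij}^2+\mu_{ji}^2),$$
and each denominator in (2) is at least $\max\{d,(\omega_i+\omega_j)(1+d/l)\}$. Thus $\theta\le\Delta\sqrt{l/(l+d)}+\Delta^2/\sqrt{2d}$. But $\kappa$ exceeds $l/(l+d)$ by a positive constant when $n$ and $l$ are proportional to $d$.

### 4.3 Bounded Models

**Theorem 4.3.** *Let $\varepsilon_\alpha(R)$ be the supremum of $D_\alpha(P_w\|P_v)$ over $\|v-w\|\le\Delta$ and $\|v\|_{\rm op},\|w\|_{\rm op}\le R$. If $4\alpha R\Delta<d-1$, then for all $n$ and $l$,*
$$\varepsilon_\alpha(R)\le\frac{4\alpha kR^2\Delta^2}{(d-1)(d-1-4\alpha R\Delta)}. \tag{3}$$
*If $d\ge3$, $\Delta\le R$ and $\alpha\Delta\le\sqrt d/12$, then for all $n$ and $l$,*
$$\frac1{576}\le\frac{\varepsilon_\alpha(R)}{\alpha\Delta^2\min(1,l/d)\min(1,R^2/d)}\le18. \tag{4}$$

The proof is in Appendix B.4. The two sources of amplification found by Pierquin et al. (2025, 2026) therefore multiply. For example, when $l$ and $R$ are fixed, the privacy loss is of order $d^{-2}$.

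## 5 Conclusion & Perspectives

We have determined the leading-order privacy loss of synthetic data from a linear model at every release size. The answer holds for each pair of models when $n\ll d$, and for the worst pair with a low-rank shift for every $n$.

Two questions remain. First, we have not computed the constants in the error terms of Theorems 4.1 and 4.2, so numerical certificates should use Proposition 3.1 or (3). Second, training procedures other than ridge regression may produce shifts of rank proportional to $d$. For these, we only place the worst-case factor asymptotically between $\kappa$ and $k/d\le2\kappa$.

## Impact Statement

This work is theoretical. Its guarantees assume a linear generator, Gaussian output perturbation and honestly sampled inputs. They should not be applied to other generators without a separate analysis.

## A Proofs of Section 3

*Proof of Proposition 3.1.* By the QR decomposition, $Z=QZ_0$. Here $Q\in\mathbb R^{d\times k}$ is a uniform orthonormal frame, and $Z_0$ has full row rank and is independent of $Q$. Given $Z$, the release is equivalent to $vQ+NQ$, where $NQ$ is standard Gaussian. So when $Z$ is released, the divergence equals
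$$\frac1{\alpha-1}\log\mathbb Ee^{\alpha(\alpha-1)\|\mu Q\|^2/2}.$$

By the singular value decomposition, $\|\mu Q\|^2/\|\mu\|^2$ is a convex combination of variables distributed as $B$. Jensen's inequality gives the first bound.

With rising factorials, $\mathbb EB^j=(k/2)_j/(d/2)_j\le\mathbb E(\chi_k^2/d)^j$. Hence $\log\mathbb Ee^{tB}\le-\frac k2\log(1-2t/d)\le kt/(d-2t)$ for $0\le t<d/2$. This gives the second bound.

For $n>d$, take $v=r\sum_{i\le d}e_ie_i^\top$ and $\mu=\Delta e_ne_1^\top$. As $r\to\infty$, the first $d$ rows of $Y/r$ converge almost surely to $Z$. The last row of $Y$ does not depend on $r$, and together with $Z$ it attains the first bound. We conclude by post-processing and the weak lower semicontinuity of $D_\alpha$ (van Erven and Harremoës, 2014). ∎

## B Proofs of Section 4

### B.1 Standard facts and two path lemmas

**(F1)** Let $p\le m$. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $p\times m$ matrix are within $\sqrt p+t$ of $\sqrt m$ (Davidson and Szarek, 2001). For $p\ge2$, the smallest one satisfies
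$$\mathbb P\Big(\sigma_{\min}\le\frac{m-p+1}{et\sqrt m}\Big)\le t^{-(m-p+1)}$$
(Halko et al., 2011, Proposition A.3). Hence $\|m/\sigma_{\min}^2\|_{16}\le C$ when $m\ge Cp$. For $p=1$, this last bound follows by adding a row.

**(F2)** Let $S=bg_0+\sum_ja_j(g_j^2-1)$, with independent standard Gaussians $g_j$. Let $\sigma^2$ be its variance and $a_*=\max_j|a_j|$. Then $\|S\|_8\le C\sigma$, and the Wasserstein distance satisfies $W_1(S,\mathcal N(0,\sigma^2))\le Ca_*$. For $2|\lambda|a_*<1$,
$$\Big|\log\mathbb Ee^{\lambda S}-\frac{\lambda^2\sigma^2}2\Big|\le\frac{\lambda^2\sigma^2}2\cdot\frac{2|\lambda|a_*}{1-2|\lambda|a_*}.$$
The first claim is hypercontractivity. The second follows from the bound $W_1\le\sum\mathbb E|X_j|^3/\sum\mathbb EX_j^2$ for the normal approximation of a sum of independent centered variables (Goldstein, 2010), applied to the quadratic part. The third follows by expanding $-x-\frac12\log(1-2x)$.

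**(F3)** By Birrell et al. (2021, Theorem 3.1),
$$\frac{D_\alpha(P\|Q)}\alpha=\sup_f\Big\{\frac1{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)f}-\frac1\alpha\log\mathbb E_Qe^{\alpha f}\Big\},$$
where $f$ ranges over bounded measurable functions. By Hölder's inequality, any $f$ with $\mathbb E_Qe^{\alpha f}<\infty$ also gives a lower bound.

**(F4)** Let $\mathcal I=\Phi'\circ\Phi^{-1}$, a concave function on $[0,1]$. Suppose that $W_1(S,\mathcal N(0,\theta^2))\le\delta$, and that the random variable $\phi\in[0,1]$ has mean $p$. Then $\mathbb E[S\phi]\le\theta\mathcal I(p)+\delta$. If $\phi=\mathbf 1\{S>x\}$, then also $\mathbb E[S\phi]\ge\theta\mathcal I(p)-\delta$.

Indeed, $\mathbb E[S\phi]$ is at most the integral of the quantile function of $S$ over $[1-p,1]$, with equality for thresholds. Moreover, $W_1$ is the $L^1$ distance between quantile functions.

**Scores.** Let $Y_t\sim P_t$ for $t\in[0,1]$. We call $S_t$ a *latent score* if $\sup_t\mathbb E|S_t|<\infty$ and, for all $u$,
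$$\partial_t\mathbb Ee^{i\langle u,Y_t\rangle}=\mathbb E[S_te^{i\langle u,Y_t\rangle}].$$
In our applications, the characteristic functions are $C^1$ in $t$ and all variables are jointly measurable. Integrating and using uniqueness of Fourier transforms of finite signed measures, we get
$$\mathbb E\phi(Y_b)-\mathbb E\phi(Y_a)=\int_a^b\mathbb E[S_t\phi(Y_t)]\,dt \tag{5}$$
for all bounded measurable $\phi$. By the same uniqueness, the *score* $s_t(Y_t)=\mathbb E[S_t\mid Y_t]$ does not depend on the choice of latent score. It has mean zero.

**Lemma B.1.** *For any latent score,*
$$D_\alpha(P_1\|P_0)\le\alpha\int_0^1\frac{\log\mathbb Ee^{(\alpha-t)S_t}}{(\alpha-t)^2}\,dt.$$

*Proof.* Fix a bounded $f$. Put $\beta=\alpha-t$ and $h(t)=\beta^{-1}\log\mathbb E_{P_t}e^{\beta f}$, and let $\tilde P_t\propto e^{\beta f}P_t$. By (5), $h$ is Lipschitz, and almost everywhere
$$h'(t)=\beta^{-2}\big(\beta\,\mathbb E_{\tilde P_t}s_t-\mathrm{KL}(\tilde P_t\|P_t)\big)\le\beta^{-2}\log\mathbb E_{P_t}e^{\beta s_t}\le\beta^{-2}\log\mathbb Ee^{\beta S_t}.$$
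The two inequalities are the Gibbs variational principle and Jensen's inequality. Integrate and apply (F3). ∎

**Lemma B.2.** *Let $\theta,\eta>0$ and $\tau=4\theta\eta/(1+\theta)$. Let $p:[0,1]\to[0,1]$ be absolutely continuous.*

*(a) If $p'\le\theta(\mathcal I(p)+\eta)$ a.e., then $1-p(1)\ge G_\theta(p(0)+\tau)-\tau$.*

*(b) If $p'\ge\theta(\mathcal I(p)-\eta)$ a.e., then $1-p(1)\le G_\theta(p(0)-\tau)+\tau$.*

*Proof.* We may assume $\tau<1$. Let $z(t)=3/4-t/2$. Since $\mathcal I(z)\ge1/4$, we have $\tau(\theta\mathcal I(z)-z')\ge\theta\eta$.

(a) By concavity, $r=(1-\tau)p+\tau z$ satisfies $r'\le\theta\mathcal I(r)$, that is, $(\Phi^{-1}(r))'\le\theta$. So $1-r(1)\ge G_\theta(r(0))$. Now use $|r-p|\le\tau$.

(b) We may assume $p(0)>\tau$. Let $h(t)=\Phi(\Phi^{-1}(p(0)-\tau)+\theta t)$ and $r=(1-\tau)h+\tau z$. Then $r(0)\le p(0)$, and concavity gives $r'\le\theta(\mathcal I(r)-\eta)$. Since $r$ stays in a compact subset of $(0,1)$, we have $(r-p)'\le L|r-p|$ for some finite $L$. Grönwall's inequality gives $p(1)\ge r(1)\ge h(1)-\tau$. ∎

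### B.2 Proof of Theorem 4.1

Let $\epsilon=(\sqrt n+\Delta)/\sqrt d$. We may assume $\epsilon\le c$, since otherwise (i) is trivial and (ii) is not asserted.

By rotation invariance, $P_v$ depends only on $\Omega=vv^\top$. For any $n\times n$ matrix $\Omega\succeq0$, we realize this law as follows. Put $m=d-n$. Let $N_1,N_2,G$ be independent standard Gaussian matrices with $n$ rows and with $n,m,l$ columns respectively. Set
$$V_1=\Omega^{1/2}+N_1,\qquad\Xi=N_2N_2^\top,\qquad\Sigma=V_1V_1^\top+\Xi,\qquad\Lambda=\mathbb E\Sigma=dI+\Omega,$$
$$J=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\qquad F=\Lambda^{1/2}J^{1/2},\qquad Y=FG.$$
Since $FF^\top=\Sigma$, the matrix $Y$ has the required law. We also set
$$\Gamma=\Omega^{1/2}V_1^\top+\frac d{2m}\Xi,\qquad\bar\Gamma=\mathbb E\Gamma=\Omega+\frac d2I.$$
On symmetric matrices, define the positive definite operators
$$\mathcal AH=H\bar\Gamma+\bar\Gamma H,\qquad\mathcal LH=\mathcal AH+\Lambda H\Lambda/l.$$
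At $\Omega=vv^\top$, formula (2) reads $\theta^2=\frac12\langle\dot\Omega,\mathcal L^{-1}\dot\Omega\rangle$.

**Lemma B.3 (Two exact scores).** *Let $K$ be symmetric. When $\Omega$ moves with velocity $\mathcal AK$, each of the following satisfies the identity defining a latent score:*
$$S^{\rm mod}(K)=\langle K\Omega^{1/2},N_1\rangle+\frac d{2m}\langle K,\Xi-mI\rangle,$$
$$S^{\rm sam}(K)=\frac12\big\langle F^{-1}(K\Gamma+\Gamma^\top K)F^{-\top},\,GG^\top-lI\big\rangle.$$

*Proof.* Let $A=uu^\top$ and $\Psi=A(I+A)^{-1}$. Gaussian integration gives
$$\chi:=\mathbb Ee^{i\langle u,Y\rangle}=\mathbb Ee^{-\langle A,\Sigma\rangle/2}=\det(I+A)^{-d/2}e^{-\langle\Omega,\Psi\rangle/2}.$$
Its derivative in the direction $\mathcal AK$ is $-\frac12\chi\langle\mathcal AK,\Psi\rangle$.

Tilt the law by $e^{-\langle A,\Sigma\rangle/2}/\chi$. Under the tilted law, $V_1$ has mean $(I-\Psi)\Omega^{1/2}$, $\Xi$ has mean $m(I-\Psi)$, and $\Gamma$ has mean $\bar\Gamma(I-\Psi)$. The tilted mean of $S^{\rm mod}(K)$ is therefore
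$$-\operatorname{tr}(\bar\Gamma K\Psi)=-\tfrac12\langle\mathcal AK,\Psi\rangle.$$
This proves the first claim.

For the second, use $\mathbb E[(GG^\top-lI)e^{i\langle b,G\rangle}]=-bb^\top e^{-\|b\|^2/2}$ with $b=F^\top u$. Since $(I-\Psi)A=\Psi$, it gives
$$\mathbb E[S^{\rm sam}(K)e^{i\langle u,Y\rangle}]=-\mathbb E[\operatorname{tr}(K\Gamma A)e^{-\langle A,\Sigma\rangle/2}]=-\chi\operatorname{tr}(K\bar\Gamma\Psi)=-\tfrac12\chi\langle\mathcal AK,\Psi\rangle.\qquad∎$$

For symmetric $H$, put $M=\Lambda^{1/2}H\Lambda^{1/2}/l$ and $K=\mathcal A^{-1}(\Lambda H\Lambda/l)$. Define three variables, each linear in $H$:
$$\tilde S(H)=S^{\rm mod}(H)+S^{\rm sam}(K),\qquad U(H)=\frac1{2l}\langle H,YY^\top-l\Lambda\rangle,$$
$$S^\circ(H)=\langle H\Omega^{1/2},N_1\rangle+\frac12\sqrt{\frac dm}\,\langle H,\Xi-mI\rangle+\frac12\langle M,GG^\top-lI\rangle.$$
By Lemma B.3, $\tilde S(H)$ is a latent score for the velocity $\mathcal LH$. The variable $S^\circ(H)$ has the form in (F2), with variance
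$$|H|_\Omega^2:=\|H\Omega^{1/2}\|^2+\frac d2\|H\|^2+\frac l2\|M\|^2=\frac12\langle H,\mathcal LH\rangle$$
and with $a_*\le C|H|_\Omega/\sqrt k$.

**Lemma B.4.** $\ \|\tilde S(H)-S^\circ(H)\|_8+\|U(H)-S^\circ(H)\|_8\le C|H|_\Omega\sqrt{n/d}$.

*Proof.* Let $\Gamma_0=\Lambda^{-1/2}(\Gamma-\bar\Gamma)\Lambda^{-1/2}$ and $\zeta=\|J-I\|_{\rm op}+\|\Gamma_0\|_{\rm op}$. Since $\Lambda\succeq dI$ and $\Lambda\succeq\Omega$,
$$\zeta\le C\Big(\frac{\|N_1\|_{\rm op}}{\sqrt d}+\frac{\|N_1\|_{\rm op}^2+n+\|\Xi-mI\|_{\rm op}}d\Big).$$
So $\|\zeta\|_{16}\le C\sqrt{n/d}$ by (F1). From $\Omega\preceq2V_1V_1^\top+2N_1N_1^\top$ we get
$$\|J^{-1}\|_{\rm op}\le2+\frac{d+2\|N_1\|_{\rm op}^2}{\lambda_{\min}(\Xi)},$$
which is bounded in $L^{16}$ by (F1) and independence.

In an eigenbasis of $\Omega$,
$$(\Lambda^{-1/2}K\Lambda^{1/2})_{ij}=\frac{d+\omega_j}{d+\omega_i+\omega_j}M_{ij}.$$
Hence $E=\Lambda^{-1/2}K\Lambda^{1/2}\Gamma_0$ satisfies $\|E\|\le\zeta\|M\|$. Put $M_1=J^{-1/2}(M+E+E^\top)J^{-1/2}$ and $M_2=J^{1/2}MJ^{1/2}$. Then $S^{\rm sam}(K)=\frac12\langle M_1,GG^\top-lI\rangle$, and
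$$U(H)=\langle H\Omega^{1/2},N_1\rangle+\tfrac12\langle H,N_1N_1^\top-nI\rangle+\tfrac12\langle H,\Xi-mI\rangle+\tfrac12\langle M_2,GG^\top-lI\rangle.$$

We have $\|J^{1/2}-I\|_{\rm op}\le\zeta$ and $\|J^{-1/2}-I\|_{\rm op}\le\zeta\|J^{-1/2}\|_{\rm op}$. Therefore
$$\|M_1-M\|+\|M_2-M\|\le C\zeta(1+\zeta+\|J^{-1}\|_{\rm op})\|M\|.$$
Apply (F2) conditionally on $N_1,N_2$, and then Hölder's inequality. This shows that replacing $M_1$ or $M_2$ by $M$ costs at most $C\sqrt l\|M\|\sqrt{n/d}$ in $L^8$.

The term containing $N_1N_1^\top-nI$ costs at most $C\sqrt n\|H\|$. Changing the coefficient of $\langle H,\Xi-mI\rangle$ costs at most $C(n/d)\sqrt d\|H\|$. All three costs are at most $C|H|_\Omega\sqrt{n/d}$. ∎

**The path.** Let $\Omega_t=vv^\top+t\dot\Omega$, and index the objects above by $t$. If $\theta=0$, the two laws coincide, so assume $\theta>0$. From $\dot\Omega=\mu v^\top+v\mu^\top+\mu\mu^\top$ and $\Delta\le\sqrt d$, we obtain
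$$\|\Lambda_0^{-1/2}\dot\Omega\Lambda_0^{-1/2}\|\le3\Delta/\sqrt d,\qquad\langle\dot\Omega,\mathcal A_0^{-1}\dot\Omega\rangle\le9\Delta^2. \tag{6}$$
For the second bound, note that the norm $(\sum X_{ij}^2/(d+\omega_i+\omega_j))^{1/2}$ is invariant under transposition and is at most $\|X\Lambda_0^{-1/2}\|$. Together, the bounds in (6) give
$$\theta\le3\Delta\sqrt{k/d}. \tag{7}$$

By (6), $\Lambda_t$ and $\bar\Gamma_t$ lie between $1-6\epsilon$ and $1+6\epsilon$ times their initial values, in the semidefinite order. The forms $\operatorname{tr}(H\bar\Gamma H)$ and $\operatorname{tr}(H\Lambda H\Lambda)$ are monotone in $\bar\Gamma$ and $\Lambda$. So $\mathcal A_t$ and $\mathcal L_t$ lie between $1-C\epsilon$ and $1+C\epsilon$ times their initial values.

Set $H_t=\mathcal L_t^{-1}\dot\Omega$. Since $H_t-H_0=\mathcal L_t^{-1}(\mathcal L_0-\mathcal L_t)H_0$, it follows that
$$|H_0|_{\Omega_t}=\theta(1+O(\epsilon)),\qquad|H_t-H_0|_{\Omega_t}\le C\epsilon\theta.$$
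At $\Omega_t$, let $S_t=\tilde S(H_t)$, $S_t^\circ=S^\circ(H_0)$ and $U_t=U(H_0)$. Then $S_t$ is a latent score of the path. Moreover,
$$U_t=\mathcal U(Y_t)-t\theta^2,\qquad\text{where}\quad\mathcal U(y)=\frac1{2l}\langle H_0,yy^\top-l\Lambda_0\rangle.$$
Lemma B.4, together with (F2) applied to $S^\circ(H_t-H_0)$, gives
$$\|S_t-U_t\|_8+\|U_t-S_t^\circ\|_8\le C\epsilon\theta. \tag{8}$$

**Proof of (i).** Let $\eta=C(\epsilon+k^{-1/2})$. By (8) and (F2), both $S_t$ and $U_t$ are within $\theta\eta/2$ of $\mathcal N(0,\theta^2)$ in $W_1$. Also, $\|S_t-U_t\|_1\le\theta\eta/2$.

For any test $\phi$, let $p(t)=\mathbb E\phi(Y_t)$. By (5) and (F4), $p'\le\theta(\mathcal I(p)+\eta)$.

For the test $\phi=\mathbf 1\{\mathcal U>x\}$, applying (F4) to $U_t$ also gives $p'\ge\theta(\mathcal I(p)-\eta)$. These tests attain every level in $(0,1)$, because $\mathcal U(Y_0)$ has no atoms.

Lemma B.2 now gives $T(P_v,P_w)\approx_\tau G_\theta$. By (7), $\tau\le C(\epsilon+\theta/\sqrt k)\le C\epsilon$.

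**Proof of (ii).** Here $O(\cdot)$ may depend on $\alpha$ and $\Delta$. Let $b=\max(\alpha,2)$.

*Claim.* Suppose that $X$ is centered, $\|X-S_t^\circ\|_4=O(\epsilon\theta)$ and $\mathbb Ee^{4b|X|}=O(1)$. Then
$$\log\mathbb Ee^{\lambda X}=\tfrac12\lambda^2\theta^2(1+O(\epsilon))\qquad\text{for }0\le\lambda\le b. \tag{9}$$

By (7), the variable $S_t^\circ$ has $a_*\le C\Delta/\sqrt d$. So (F2) gives both (9) and the exponential moment bound for $S_t^\circ$. The function $g(x)=e^x-1-x$ satisfies
$$|g(x)-g(y)|\le|x-y|\,(|x|e^{|x|}+|y|e^{|y|}).$$
Hölder's inequality with exponents $2,4,4$ then gives $|\mathbb Ee^{\lambda X}-\mathbb Ee^{\lambda S_t^\circ}|=O(\lambda^2\epsilon\theta^2)$. Both expectations are at least one, so the claim follows.

*Upper bound.* The variable $S^{\rm mod}(\mathcal A_t^{-1}\dot\Omega)$ is another latent score. By (6), it has variance at most $C\Delta^2$ and $a_*\le C\Delta/\sqrt d$. Jensen's inequality and (F2) give $\mathbb Ee^{8b|s_t(Y_t)|}=O(1)$ for $d\ge C'$.

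Since $U_t$ is a function of $Y_t$, conditioning in (8) gives $\|s_t(Y_t)-U_t\|_8\le C\epsilon\theta$. So (9) holds for $X=s_t(Y_t)$. Lemma B.1 yields
$$D_\alpha(P_w\|P_v)\le\tfrac12\alpha\theta^2(1+O(\epsilon)).$$
Applied to the subpath $[0,t]$, it also yields $D_2(P_t\|P_0)=O(1)$.

*Lower bound.* Take $f=s_0$. The Cauchy–Schwarz inequality and the bound on $D_2$ transfer the estimates at time $0$ to time $t$:
$$\|f(Y_t)-\mathcal U(Y_t)\|_4=O(\epsilon\theta),\qquad\mathbb Ee^{4b|f(Y_t)|}=O(1).$$
By truncation, (5) applies to $f$. Since scores are centered,
$$\mathbb Ef(Y_1)=\int_0^1\mathbb E\big[s_t(Y_t)\,(f(Y_t)-t\theta^2)\big]dt=\theta^2(1+O(\epsilon)).$$
The last step uses that both factors are within $O(\epsilon\theta)$ of $S_t^\circ$ in $L^2$.

Now apply (9) to $f(Y_0)$ and to $f(Y_1)-\mathbb Ef(Y_1)$. By (F3),
$$\frac{D_\alpha(P_w\|P_v)}\alpha\ge\theta^2+\frac{(\alpha-1)\theta^2}2-\frac{\alpha\theta^2}2-O(\epsilon\theta^2)=\frac{\theta^2}2-O(\epsilon\theta^2).$$
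Since $\epsilon\le(1+\Delta)\sqrt{n/d}$, this proves (ii). ∎

### B.3 Proof of Theorem 4.2

We may assume $d\ge Cq$ and $\Delta\le\sqrt d$, since otherwise (i) is trivial and (ii) is not asserted.

**The case $n=1$.** Put $x=\|v\|^2$ and $L(x)=d+2x+(d+x)^2/l$. The maximum of $\theta$ over $w$ is $(2\Delta\sqrt x+\Delta^2)/\sqrt{2L(x)}$. The function $2x/L(x)$ has maximum $\kappa$, attained at $x=\sqrt{d(d+l)}$. Also, $1/(2L(x))\le\kappa/d$. Therefore
$$\Delta\sqrt\kappa\le\sup\theta\le\Delta\sqrt\kappa\,(1+\Delta/\sqrt d).$$
Lemma B.2, applied to $p(t)=\Phi(y+t\theta(1+\eta))$ for $y\in\mathbb R$, shows that $G_{\theta(1+\eta)}\approx_{4\eta}G_\theta$. Both claims now follow from Theorem 4.1.

From now on $n\ge2$, so that $\kappa\ge l/(l+d)\ge k/(2d)$.

**Lemma B.5 (Ridge leverage).** *Let $1\le p\le d$ and $\xi\ge0$ satisfy $p-1+\xi\ge d/4$. For a standard Gaussian $p\times l$ matrix $Z_1$, put*
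$$\Pi(\xi)=Z_1(Z_1^\top Z_1+\xi I)^{-1}Z_1^\top,\qquad B(\xi)=\Pi(\xi)_{11},$$
*defined by continuity at $\xi=0$. Let $u=1+|\sqrt p-\sqrt{n_*}|+|\sqrt\xi-\sqrt{d-n_*}|$. Then*
$$|\mathbb EB(\xi)-\kappa|\le C\kappa u/\sqrt d,\qquad\mathbb E(B(\xi)-\kappa)^2\le C\kappa u^2/d.$$

*Proof.* By continuity, assume $\xi>0$. Write $B=B(\xi)$, $b_p=\mathbb EB$, $\mathcal R=(Z_1^\top Z_1+\xi I)^{-1}$ and $\tau=\operatorname{tr}\Pi=l-\xi\operatorname{tr}\mathcal R$. The smallest root of $px^2-(p+l+\xi)x+l$ is
$$\rho(p,\xi)=\frac{4l}{h^2},\qquad h=\sqrt{(\sqrt p+\sqrt l)^2+\xi}+\sqrt{(\sqrt p-\sqrt l)^2+\xi}.$$
In particular, $\kappa=\rho(n_*,d-n_*)$. We first prove that
$$\rho(p,\xi+1)\le b_p\le\rho(p-1,\xi). \tag{10}$$

Let $g$ be the value of $\mathbb E\operatorname{tr}\mathcal R$ for $p-1$ rows. The Sherman–Morrison formula and Jensen's inequality give $b_p\le g/(1+g)$. Deleting a row other than the first increases $B$. Hence
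$$l=(p-1)b_{p-1}+\xi g\ge(p-1)b_p+\frac{\xi b_p}{1-b_p},$$
where the first term is absent if $p=1$. As $b_p<1$, this is the upper bound in (10).

Gaussian integration by parts gives
$$\mathbb E\tau=\mathbb E\langle Z_1,Z_1\mathcal R\rangle=\mathbb E\big[(p-\tau)\operatorname{tr}\mathcal R-\|Z_1\mathcal R\|^2\big].$$
Since $\xi\|Z_1\mathcal R\|^2\le\tau$, we get
$$(\xi+1)\mathbb E\tau\ge\mathbb E[(p-\tau)(l-\tau)]\ge(p-\mathbb E\tau)(l-\mathbb E\tau).$$
With $\mathbb E\tau=pb_p$, this is the lower bound in (10).

The function $h$ is $2$-Lipschitz in $(\sqrt p,\sqrt\xi)$, and $2\le h^2/(p+l+\xi)\le4$. So (10) gives the first claim, and also $b_p\le8\kappa$. For the second claim, it remains to show that $\operatorname{Var}B\le C\kappa/d$.

*Case $\xi\ge d/8$.* We have $1-B=\min_x\{\|e_1-Z_1x\|^2+\xi\|x\|^2\}$, attained at $x=\mathcal RZ_1^\top e_1$. At this point, $\xi\|x\|^2\le B$. So the gradient $\nabla B=2(e_1-Z_1x)x^\top$ has squared norm at most $4B/\xi$. The Gaussian Poincaré inequality gives the bound.

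*Case $\xi<d/8$.* Then $p\ge d/8$. By rotation invariance, $B$ has the law of $o^\top\Pi o$ for an independent uniform unit vector $o$. Given $\Pi$, this variable has mean $\tau/p$ and variance at most $2\operatorname{tr}(\Pi^2)/p^2\le2k/p^2$.

By interlacing, deleting a row or a column of $Z_1$ changes $\tau$ by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}\tau\le\min(p,l)\le k$. Hence $\operatorname{Var}B\le3k/p^2\le C\kappa/d$. ∎

**The privacy guarantee.** We may assume $q\le n$ and $\mu\ne0$. After a rotation of the outputs, $\mu$ is supported on the first $q$ rows. The last $n-q$ rows $V'$ of the noisy model have the same law under both hypotheses.

Let $p=\min(n+q,d)$ and $m=d-p$. As a measurable function of $V'$, choose an orthonormal basis of $\mathbb R^d$ such that the span of its first $p$ vectors contains the rows of $V'$ and the first $q$ rows of $v$ and of $\mu$.

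In this basis, split $Z$ into blocks $Z_1,Z_2$ with $p$ and $m$ rows. Split the first $q$ rows of $N$ into blocks $N_1,N_2$ with $p$ and $m$ columns. Given $V'$, these four blocks are independent and standard Gaussian.

Reveal $(V',Z_1,N_2)$ to the adversary. This determines the last $n-q$ rows of $Y$. Under hypothesis $j\in\{0,1\}$, the first $q$ rows are
$$(v_1+j\mu_1+N_1)Z_1+N_2Z_2,$$
where $v_1,\mu_1$ are the top left $q\times p$ blocks of $v,\mu$.

Let $\xi=\lambda_{\min}(N_2N_2^\top)$, which is zero if $m<q$. Conditionally, $N_2Z_2$ has the law of $\sqrt\xi\,G$ plus independent Gaussian noise, where $G$ is standard Gaussian. The release is thus a post-processing of the revealed variables and a Gaussian shift of squared size
$$\operatorname{tr}(\mu_1\Pi(\xi)\mu_1^\top)=\|\mu\|^2\bar B\le\Delta^2\bar B.$$
By the singular value decomposition of $\mu_1$, the variable $\bar B$ is a convex combination of variables that, given $V'$ and $N_2$, are distributed as $B(\xi)$.

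By (F1), the quantity $u$ of Lemma B.5 satisfies $\mathbb Eu^2\le Cq$. Also by (F1), the condition $p-1+\xi\ge d/4$ fails with probability at most $2e^{-cd}\le C\kappa/d$. Since $0\le\bar B\le1$, the lemma and Jensen's inequality give
$$|\mathbb E\bar B-\kappa|\le C\kappa\sqrt{q/d},\qquad\mathbb E(\bar B-\kappa)^2\le C\kappa q/d. \tag{11}$$

Replacing a shift of size $\Delta\sqrt{\bar B}$ by one of size $\Delta\sqrt\kappa$ costs, in total variation, at most
$$\Delta\,\mathbb E|\sqrt{\bar B}-\sqrt\kappa|\le\Delta\big(\mathbb E(\bar B-\kappa)^2/\kappa\big)^{1/2}\le C\Delta\sqrt{q/d}.$$
This proves the lower bound on the trade-off function in (i).

With $t=\alpha(\alpha-1)\Delta^2/2$, we also have
$$(\alpha-1)D_\alpha(P_w\|P_v)\le\log\mathbb Ee^{t\bar B}\le t\,\mathbb E\bar B+t^2e^t\,\mathbb E(\bar B-\kappa)^2.$$
By (11), this proves the upper bound in (ii).

**A matching pair.** Take $m_0=1$ for (i), and $m_0=\lceil2\alpha^2\Delta^2\rceil$ for (ii). Implied constants below may depend on $m_0$. Set $p=\min(n-1,d-m_0)\ge1$ and $m=d-p\ge m_0$, so that $|p-n_*|\le m_0$. Consider
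$$v=r\sum_{i\le p}e_ie_i^\top,\qquad\mu=\Delta e_ne_1^\top.$$

As $r\to\infty$, the first $p$ rows of $Y/r$ converge almost surely to the first $p$ rows $Z_1$ of $Z$. The last row $y$ of $Y$ does not depend on $r$. Let $\xi\sim\chi_m^2$ be the squared norm of the last $m$ entries in row $n$ of $N$. Under hypothesis $j$,
$$y\mid Z_1,\xi\ \sim\ \mathcal N(j\Delta Z_1^\top e_1,\ Z_1^\top Z_1+\xi I).$$

Put $x=(Z_1^\top Z_1+mI)^{-1}Z_1^\top e_1$ and $B=B(m)=\|Z_1x\|^2+m\|x\|^2$. Then
$$\langle x,y\rangle\mid Z_1,\xi\ \sim\ \mathcal N(j\Delta B,\ B+\delta),\qquad\delta=(\xi-m)\|x\|^2. \tag{12}$$

Lemma B.5 gives $\mathbb EB=\kappa(1+O(d^{-1/2}))$ and $\mathbb E(B-\kappa)^2=O(\kappa/d)$. The function $B(\cdot)$ is convex, with derivative $-\|x\|^2$ at $m$. So the same lemma gives
$$\tfrac m2\,\mathbb E\|x\|^2\le\mathbb EB(m/2)-\mathbb EB(m)=O(\kappa\sqrt{m/d}).$$
Since $\xi$ is independent of $x$, we obtain
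$$\mathbb E\|x\|^2=O(\kappa/\sqrt{md}),\qquad\mathbb E\delta=0,\qquad\mathbb E|\delta|=O(\kappa/\sqrt d). \tag{13}$$

*Trade-off function.* We first check that $\mathbb E\min(1,|\delta|/B)\le C/\sqrt d$.

- If $l\ge d/8$, then $\kappa\ge1/9$ and $\mathbb P(B<\kappa/2)\le C/d$. The bound follows from (13).
- If $l<d/8$, then either $m\ge d/2$ or $p>d/2>4l$. By (F1), $Z_1^\top Z_1+mI\succeq cdI$ outside an event of probability $2e^{-cd}$. When this holds, $|\delta|/B\le C|\xi-m|/d$, and the bound follows.

By (12), the law of $\langle x,y\rangle/\sqrt B$ is therefore within $C(1+\Delta)/\sqrt d$ of $\mathcal N(j\Delta\sqrt\kappa,1)$ in total variation.

For finite $r$, compute the same statistic with the first $p$ rows of $Y/r$ in place of $Z_1$. It converges almost surely to the statistic above, which has no atoms. The error probabilities of its threshold tests therefore converge. This proves the upper bound on the infimum in (i).

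*Rényi divergence.* By post-processing and weak lower semicontinuity, it suffices to bound the divergence between the two laws of $(Z_1,y)$. Take $f=\Delta\langle x,y\rangle-\alpha\Delta^2B/2$. By (12) and Jensen's inequality,
$$\mathbb E_1e^{(\alpha-1)f}=\mathbb Ee^{(\alpha-1)\Delta^2(B+(\alpha-1)\delta)/2}\ge e^{(\alpha-1)\Delta^2\mathbb EB/2}.$$

Also, $\mathbb E_0e^{\alpha f}=\mathbb Ee^{\nu(\xi-m)}$, where $\nu=\alpha^2\Delta^2\|x\|^2/2$. Since $m\|x\|^2\le1$, we have $\nu\le1/4$ and $2m\nu^2\le\alpha^4\Delta^4\|x\|^2/2$. By (F2) and (13),
$$\mathbb E_0e^{\alpha f}\le\mathbb Ee^{2m\nu^2}\le1+C'\,\mathbb E\|x\|^2\le1+C'\kappa/\sqrt d.$$
By (F3), the divergence is at least $\kappa\,\alpha\Delta^2/2-C'\kappa/\sqrt d$. This completes (ii). ∎

### B.4 Proof of Theorem 4.3

**Upper bounds.** As in Appendix A, $Y$ is a post-processing of $vQ+G$, where $G\in\mathbb R^{n\times k}$ is standard Gaussian and independent of the frame $Q$. We construct a latent score for $X_t=v_tQ+G$, where $v_t=v+t\mu$.

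For $a<b$, let $E_{ab}=e_ae_b^\top-e_be_a^\top$. Let $\partial_{ab}$ denote the derivative along $Q\mapsto e^{sE_{ab}}Q$ at $s=0$. Since $\sum_{a<b}E_{ab}^2=-(d-1)I$, every linear function $\ell(Q)$ satisfies $\sum_{a<b}\partial_{ab}^2\ell=-(d-1)\ell$. Rotation invariance then gives, for smooth $g$,
$$(d-1)\,\mathbb E[\ell g]=\sum_{a<b}\mathbb E[\partial_{ab}\ell\;\partial_{ab}g].$$

Take $\ell=\langle u,\mu Q\rangle$ and $g=e^{i\langle u,v_tQ\rangle}$. This yields
$$\partial_t\mathbb Ee^{i\langle u,X_t\rangle}=e^{-\|u\|^2/2}\,\mathbb E[i\ell g]=-e^{-\|u\|^2/2}\,\mathbb E[\mathsf q(u)g],$$
where
$$\mathsf q(u)=\frac1{d-1}\big\langle\mu^\top uQ^\top-Qu^\top\mu,\ v_t^\top uQ^\top\big\rangle.$$
Every fixed quadratic form $\mathsf q$ satisfies
$$\mathbb E\big[(\mathsf q(G)-\mathbb E\mathsf q(G))e^{i\langle u,G\rangle}\big]=-\mathsf q(u)e^{-\|u\|^2/2}.$$
Hence $S_t=\mathsf q(G)-\mathbb E[\mathsf q(G)\mid Q]$ is a latent score.

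The form $\mathsf q$ is built from three linear maps:

- $u\mapsto\mu^\top uQ^\top$, with operator norm at most $\Delta$ and Hilbert–Schmidt norm at most $\Delta\sqrt k$;
- $A\mapsto A-A^\top$, with operator norm $2$;
- $u\mapsto v_t^\top uQ^\top$, with operator norm at most $R$.

Given $Q$, the variable $S_t$ therefore has the form in (F2), with
$$\sigma^2\le\frac{8kR^2\Delta^2}{(d-1)^2},\qquad a_*\le\frac{2R\Delta}{d-1}.$$
Now (F2) and Lemma B.1 give (3).

Assume the conditions of (4). If $R^2\le d$, then $4\alpha R\Delta\le d/3\le(d-1)/2$, so (3) is at most $18\alpha kR^2\Delta^2/d^2$. If $R^2>d$, Proposition 3.1 gives the bound $\alpha k\Delta^2/d$. This proves the upper bound in (4).

**Lower bound.** Let $r=\min(R,\sqrt d)\ge\Delta$, and take $w=re_1e_1^\top$ and $v=(r-\Delta)e_1e_1^\top$. Let $X$ be the logarithm of the squared norm of the first row of $Y$. Then $X=\log A+\log A'$, with independent $A\sim\chi_d^2(\omega)$ and $A'\sim\chi_l^2$. The noncentrality $\omega$ is $r^2$ under $w$ and $(r-\Delta)^2$ under $v$.

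Put $h(\omega,\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda X}$. We claim that
$$\partial_\lambda h\le\frac9k,\qquad\partial_\omega h\ge\frac1{4d}\qquad\text{for }0\le\omega\le d,\ 0<\lambda\le d. \tag{14}$$

The contribution of $A$ to $\partial_\lambda h$ is $\operatorname{Ent}(A^\lambda)/(\lambda^2\mathbb EA^\lambda)$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$ (Gross, 1975) and Chebyshev's association inequality give
$$\operatorname{Ent}(A^\lambda)\le2\lambda^2\,\mathbb EA^{\lambda-1}\le2\lambda^2\,\mathbb EA^\lambda\,\mathbb EA^{-1}\le\frac{2\lambda^2}{d-2}\,\mathbb EA^\lambda.$$
The second derivative of $\log\mathbb EA'^\lambda$ is the trigamma function at $l/2+\lambda$, which is at most $6/l$. So $A'$ contributes at most $3/l$. Since $2/(d-2)+3/l\le9/k$, the first inequality in (14) holds.

For the second, write $\mathbb EA^\lambda=\mathbb Ea_J$, where $J\sim\mathrm{Poisson}(\omega/2)$ and $a_j=\mathbb E(\chi_{d+2j}^2)^\lambda$. We have $a_{j+1}/a_j=1+2\lambda/(d+2j)\le3$. Let $\tilde{\mathbb E}$ denote expectation under the law of $J$ reweighted by $a_J$. Then
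$$\partial_\omega h=\frac{\mathbb E[a_{J+1}-a_J]}{2\lambda\,\mathbb Ea_J}=\tilde{\mathbb E}\frac1{d+2J},\qquad\tilde{\mathbb E}J=\frac\omega2\cdot\frac{\mathbb Ea_{J+1}}{\mathbb Ea_J}\le\frac{3d}2.$$
Jensen's inequality completes the proof of (14).

Finally, let $\delta=r\Delta/(4d)$ and $\beta=k\delta/18$, so that $\alpha\beta\le d$. Apply (F3) with $f=\beta X$, and use (14) together with $r^2-(r-\Delta)^2\ge r\Delta$:
$$\frac{D_\alpha(P_w\|P_v)}\alpha\ge\beta\Big(h\big(r^2,(\alpha-1)\beta\big)-h\big((r-\Delta)^2,\alpha\beta\big)\Big)\ge\beta\Big(\delta-\frac{9\beta}k\Big)=\frac{kr^2\Delta^2}{576\,d^2}.$$
This is the lower bound in (4). ∎
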